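\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\A{{\cal A}}
\def\Zc{{\cal Z}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\St{{\cal S}}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Characterizing the inputs under which\\ stationary environments are predictable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent sends inputs $a_1,a_2,\dots$ to an unknown environment, and has to give the probabilities of each finite-valued response before it arrives. The environment is only known to be stationary, in the sense that the law of the responses in any time window is determined by the inputs in that window. The error is the asymptotic expected average Kullback--Leibler divergence. For constant inputs this is the classical problem of predicting stationary processes.

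We solve the problem for every input process that does not react to the responses, with values in any standard Borel space. We find the minimax error exactly, in terms of the longest stretch of the input that looks stationary, and show that one Bayesian predictor with a countable prior attains it for all such inputs at once. The error is zero if and only if the law of $n$ consecutive inputs, started at a uniformly random time before $n$, is contiguous to a stationary law. The finite-valued processes with this property form the largest predictable family that is closed under adjoining the responses of stationary environments.

For agents that do react, with finite alphabets, we obtain two dichotomies. Under a time-homogeneous finite-memory policy with positive probabilities, all stationary environments, including those with extra outputs that the policy ignores, are predictable exactly when the policy satisfies a reversibility condition. All invariant random fields on an infinite finitely generated group are predictable by every walker exactly when the group is virtually cyclic.
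\end{abstract}

\section{Introduction}
At each time step $t$ an input $a_t$ is chosen, and an environment answers with a response $x_t$ from a finite set $\X$. Knowing the past and $a_t$, we wish to give the probabilities of $x_t$. Suppose that the environment does not change with time: applying a sequence of inputs now, or applying it after any other fixed sequence, yields responses with the same law. Nothing else is assumed, so the responses may have arbitrary long-range dependence. If the input is always the same, the responses form a stationary process, and a predictor that works for all such processes is given in \cite{BRyabko:88}. We ask for which inputs this remains possible, and how large the error has to be when it does not.

The {\bf motivation} comes from \cite{Ryabko:09}, which poses the problem of determining the classes of processes that have a predictor. The first reason given there for going beyond stationary processes is that an agent who explores receives a non-stationary response. The classes to be understood are then those that arise as responses to an agent. The most basic of them is the class of responses of all stationary environments, where the agent is the only source of non-stationarity.

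One might expect this class to be always predictable, since the predictor sees the inputs and the environment stays the same. It is not. Consider an agent who repeats one action, except that at time $t$ it tries a second action with probability $p_t\to0$. We show that all stationary environments can be predicted if $tp_t\to0$. If $tp_t\to\infty$, then in the worst case no predictor does better than uniform guessing. If $p_t=1/t$, the minimax error is $0.3756\ldots\times\log|\X|$. All three facts are instances of one formula.

{\bf Prior work}.
It is shown in \cite{Ryabko:09,Ryabko:10} that a class of processes that has a predictor also has a Bayesian one, with a countable prior. This is extended in \cite{Ryabko:19} to classes with positive minimax error. These theorems do not say whether a given class is predictable, and their prior depends on the class, which for us means on the inputs. One natural enlargement of the class of stationary processes is shown to be unpredictable in \cite{Ryabko:15}.

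In information theory our environments are the stationary channels without anticipation or input memory; see \cite{Feinstein:59}. The standard generalization of a stationary input is an asymptotically mean stationary (AMS) one. This is the exact condition for the pointwise ergodic theorem \cite{Gray:80}, and it is preserved by stationary channels \cite{Fontana:81}. The exact condition for prediction turns out to be strictly weaker.

The closest question in learning theory is that of \cite{Hanneke:21}. It asks which input processes allow every target function to be learnt, and whether one rule succeeds on all of them; the online case is completed in \cite{Blanchard:22}. There the response is a function of the current input, and finite input spaces present no difficulty. We ask the same two questions for responses with memory, where they are already non-trivial for binary inputs.

The closest result in ergodic theory is due to Lenz \cite{Lenz:02}. A minimal subshift satisfies a uniform subadditive ergodic theorem if and only if the occurrences of each of its words cover a fraction of the time that is bounded away from~0. Our criterion can be seen as a relative of his for a single random sequence. The device of hiding structure at infinitely many scales with summable frequencies appears in that work and, for coding, in \cite{Shields:93}. Our lower bound has to realize such structure as an actual environment, and to lose nothing in doing so. One-ended forests, which we use in the last theorem, were used to steer random walks in \cite{Bramson:06}.

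{\bf The results.}
The first two theorems concern inputs that do not react to the responses and are otherwise arbitrary. Theorem~\ref{th:value} gives the minimax error. It equals $\log|\X|$ times the asymptotic fraction of the input that lies outside its longest stationary-looking stretch. It is attained by a Bayesian predictor that does not know the law of the inputs, and whose weights can be chosen arbitrarily. Theorem~\ref{th:zero} characterizes the inputs for which the error is zero; we call them contiguously stationary.

The remaining theorems are for finite alphabets. Theorem~\ref{th:largest} shows that contiguously stationary processes are themselves predictable, and form the largest predictable family closed under adjoining responses. Theorem~\ref{th:feedback} treats policies with feedback, when the environment may have extra outputs that the policy ignores. It gives a criterion for all policies, which becomes a finite test for time-homogeneous finite-memory policies with positive probabilities. Theorem~\ref{th:groups} treats an agent walking in an invariant random field. Such an agent can always predict on $\Z$, but not on $\Z^2$.

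\section{Preliminaries}
Let $\X$ be a finite set with at least two elements, and let $\A$ be a standard Borel space. Logarithms are natural, $M:=\log|\X|$, and $x_{1..n}$ stands for $x_1,\dots,x_n$. A {\em subword} is a block of consecutive letters, and $|u|$ is the length of a word $u$. We write $H$ and $I$ for entropy and mutual information.

An {\em environment} $\mu$ assigns to each $a_{1..n}\in\A^n$, measurably, a distribution $\mu(\cdot|a_{1..n})$ on $\X^n$, so that
\begin{equation}\label{eq:right}
\sum_{x_n}\mu(x_{1..n}|a_{1..n})=\mu(x_{1..n-1}|a_{1..n-1}).
\end{equation}
The environment $\gamma(x_{1..n}|a_{1..n}):=|\X|^{-n}$ is pure noise.

\begin{definition}
An environment is stationary if it also satisfies
\begin{equation}\label{eq:left}
\sum_{x_1}\mu(x_{1..n}|a_{1..n})=\mu(x_{2..n}|a_{2..n}).
\end{equation}
The class of all stationary environments is denoted by $\St$.
\end{definition}
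If $|\A|=1$, these are the stationary processes. Other examples are bandits with jointly stationary arms, invariant random fields observed by a walker, and partially observed Markov decision processes in which every action preserves the initial law of the state.

A {\em policy} $\pi$ specifies the law of $a_t$ given $a_{1..t-1},x_{1..t-1}$. Together with $\mu$ it defines a measure $\pi\otimes\mu$ on $(\A\times\X)^\infty$. An {\em input process} is a policy that ignores the responses, that is, a measure $\alpha$ on $\A^\infty$. A {\em predictor} is any environment $\rho$. Its error is measured by
$$
d_n^\pi(\mu,\rho):=\E_{\pi\otimes\mu}\log\frac{\mu(x_{1..n}|a_{1..n})}{\rho(x_{1..n}|a_{1..n})},\qquad
L^\pi(\mu,\rho):=\limsup_{n\to\infty}\frac1n d^\pi_n(\mu,\rho).
$$
By the chain rule, $d^\pi_n$ is the expected sum of the Kullback--Leibler (KL) divergences between the true and the predicted laws of $x_t$, for $t\le n$.

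\begin{definition}
We say that $\rho$ predicts $\mu$ under $\pi$ if $L^\pi(\mu,\rho)=0$. The minimax error is
$V(\pi):=\inf_\rho\sup_{\mu\in\St}L^\pi(\mu,\rho)$.
\end{definition}
For $|\A|=1$ this is prediction of processes in expected average KL divergence, as in \cite{Ryabko:09}. For any finite $\A$, a class of environments is predictable under $\pi$ exactly when the class of processes $\pi\otimes\mu$ is predictable. Indeed, $d_n^\pi(\mu,\rho)$ is the divergence between $\pi\otimes\mu$ and $\pi\otimes\rho$ on the first $n$ steps. Conversely, from a predictor of the joint process one can keep only its forecasts of the responses. By the chain rule this does not increase the error.

Next we introduce the quantities that describe an input process $\alpha$. Let $\F_n$ be the sigma-field generated by $a_{1..n}$; we identify its elements with subsets of $\A^n$. Let $\bar\alpha_n$ be the law of $a_{\tau+1},a_{\tau+2},\dots$, where $\tau$ is independent of the inputs and uniform on $\{0,\dots,n-1\}$.

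\begin{definition}
A process $\alpha$ is contiguously stationary if there is a stationary probability measure $\lambda$ on $\A^\infty$ such that, for all sequences $B_n\in\F_n$,
$$
\lambda(B_n)\to0\quad\text{implies}\quad\bar\alpha_n(B_n)\to0 .
$$
\end{definition}
Equivalently, for each $\delta>0$ there is $\epsilon>0$ such that, for all large $n$,
\begin{equation}\label{eq:cont}
B\in\F_n,\ \lambda(B)\le\epsilon\quad\text{implies}\quad\bar\alpha_n(B)\le\delta.
\end{equation}

A {\em language} is a Borel set $G$ of finite words over $\A$ that contains the empty word and all subwords of its words. Let $R_G(u)$ be the length of the longest subword of $u$ that belongs to $G$. For a stationary probability measure $\lambda$ put
$$
r_n(G):=1-\frac1n\E_\alpha R_G(a_{1..n}),\qquad
s_n(\lambda,\epsilon):=\sup\{r_n(G):\lambda(a_{1..n}\notin G)\le\epsilon\},
$$
where the supremum is over languages.

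\begin{definition}
The defect of stationarity of $\alpha$ is
$$
\sigma(\alpha):=\inf_\lambda\sigma(\alpha,\lambda),\quad\text{where}\quad
\sigma(\alpha,\lambda):=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}s_n(\lambda,\epsilon).
$$
\end{definition}
Thus an adversary picks a language that contains the $\lambda$-typical words, and we measure how much of the input lies outside its longest stretch in that language. Note that
\begin{equation}\label{eq:mono}
\lambda\ge w\lambda'\quad\text{implies}\quad s_n(\lambda,w\epsilon)\le s_n(\lambda',\epsilon).
\end{equation}
In particular, the infimum over $\lambda$ is attained, by a mixture of a minimizing sequence.

All our lower bounds use the following form of the classical bound on redundancy by mutual information \cite{Davisson:73}.

\begin{lemma}\label{l:key}
Let $\Y$ be a finite set and let $n_k\to\infty$. Let $\theta=(\theta_1,\theta_2,\dots)$ consist of independent uniformly random functions $\theta_k:\Z/n_k\Z\to\Y$, and run a policy $\pi$ in an environment $\mu_\theta\in\St$ that depends measurably on $\theta$. Suppose that there are finite-valued random variables $J_k$ with $H(J_k)=o(n_k)$, such that $J_k$ and the first $n_k$ inputs and responses determine a (random) number $N_k$ of distinct arguments of $\theta_k$, together with the values of $\theta_k$ at them. Then
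$$
V(\pi)\ge\log|\Y|\,\limsup_{k\to\infty}\E N_k/n_k.
$$
\end{lemma}
\begin{proof}
Replacing a predictor $\rho$ by $(\rho+\gamma)/2$ does not increase $L^\pi$, so we may assume that $d_n^\pi(\mu,\rho)/n\le M+1$ for all $\mu$ and $n$. For $n=n_k$,
\begin{multline*}
\E_\theta d_n^\pi(\mu_\theta,\rho)\ge I(\theta_k;a_{1..n},x_{1..n})\\
\ge H(\theta_k)-H(\theta_k|a_{1..n},x_{1..n},J_k)-H(J_k)\ge\log|\Y|\,\E N_k-o(n_k).
\end{multline*}
By the reverse Fatou lemma, $\E_\theta L^\pi(\mu_\theta,\rho)$ is at least the stated bound.
\end{proof}

\section{Main results}

\begin{theorem}\label{th:value}
There is a sequence $\mu_k\in\St$, $k\in\N$, depending only on $\A$ and $\X$, with the following property. Let $\nu:=\sum_{k}w_k\mu_k$, where $w_k$ are any positive weights that sum to 1. Then, for every input process $\alpha$,
$$
V(\alpha)=\sup_{\mu\in\St}L^\alpha(\mu,\nu)=\sigma(\alpha)\log|\X|.
$$
If $\A$ is finite and $\bar\alpha_n$ converges on cylinders to $\lambda$, then $\sigma(\alpha)=\sigma(\alpha,\lambda)$.
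\end{theorem}

As an illustration, let $\A=\{0,1\}$ and suppose that the expected frequency of 1s tends to 0. Then $\lambda$ is concentrated on the zero sequence, and
$$
V(\alpha)=M\limsup_{n\to\infty}\Big(1-\frac1n\E_\alpha(\text{length of the longest run of 0s in }a_{1..n})\Big).
$$
Exploring at the times $2^j$ therefore costs $2M/3$. Independent exploration with probabilities $p_t\to0$ costs $0$ if $tp_t\to0$, and $M$ if $tp_t\to\infty$. For $p_t=1/t$, the spacings between the 1s in $a_1\dots a_n1$ are distributed as the cycle lengths of a uniform random permutation \cite{Arratia:03}. The cost is then $(1-0.6243\ldots)M$, where $0.6243\ldots$ is the Golomb--Dickman constant \cite{Shepp:66}.

Fair coin tossing has $V=0$, while every fixed normal binary sequence has $V=M$. To see the latter, let $G$ consist of the words that share no subword of length $\lceil3\log_2n\rceil$ with the first $n$ letters of the sequence.

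The idea of the proof is as follows. A predictor that treats long blocks as independent loses the difference between the sum of the entropies of the blocks and their joint entropy. By subadditivity this difference is small on the typical words of a stationary law, and on all their subwords. So the predictor can lose only outside one such stretch. For the lower bound, we let a response copy an earlier response, shifted by an unknown key, when the inputs between them form an atypical word. Copying the most recent response that has not yet been copied makes the environment stationary. It also leaves no more uncoded responses than the length of the longest typical stretch. Atypical words are rare in the long run, so the construction can be repeated with a new key at infinitely many scales.

\begin{proof}
\noindent{\em Step 1: the predictor.}
A {\em $k$-kernel} is a family of distributions $q(\cdot|u)$, measurable in $u$ and defined for $|u|\le k$, that satisfies (\ref{eq:right}) and~(\ref{eq:left}). We need a countable set $Q_k$ of $k$-kernels such that, for each $\mu\in\St$ and each stationary $\lambda$, some sequence from $Q_k$ converges to $\mu(\cdot|a_{1..k})$ in $\lambda$-probability. For finite $\A$, any countable dense set of $k$-kernels will do.

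In general, fix for each $m$ a countable algebra generating the Borel sets of $\A^m$. Consider the maps $f_m:\A^m\to\mathbb Q^{\X^m}$ that are simple with respect to it. There are countably many, and they are dense for convergence in probability under any measure. Given $f_1,\dots,f_k$, define $q(\cdot|u)$ by induction on $m=|u|$. It is the point closest to $f_m(u)$, in Euclidean distance, of the polytope of distributions on $\X^m$ whose marginals on the first and the last $m-1$ coordinates are $q(\cdot|u_{1..m-1})$ and $q(\cdot|u_{2..m})$. These marginals agree on their overlap, so they can be glued and the polytope is non-empty. The result is a $k$-kernel with finitely many values; let $Q_k$ consist of these. By Hoffman's bound \cite{Hoffman:52}, the distance from $\mu(\cdot|u)$ to the polytope is at most a constant times the error in the two marginals. Hence, if each $f_m$ tends to $\mu(\cdot|a_{1..m})$ in $\lambda$-probability, then by induction so does $q$.

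Now replace each $q\in Q_k$ by $(q+\gamma)/2$, so that $-\log q\le kM+1$. Associate with $q$ the following environment. Cut the time axis $\Z$ into blocks of length $k$, with a uniformly random phase. On the pieces into which this divides $\{1,\dots,n\}$, generate the responses independently according to $q$. This environment is stationary. Let $\mu_1,\mu_2,\dots$ enumerate these environments, over all $k$ and $q\in Q_k$.

For each phase, $\nu$ is at least a constant times the product of $q$ over the pieces, of which at most two are incomplete. Taking logarithms and averaging over the phases, we get for each $q\in Q_k$
\begin{equation}\label{eq:block}
-\log\nu(x_{1..n}|a_{1..n})\le-\frac1k\sum_{i=0}^{n-k}\log q(x_{i+1..i+k}|a_{i+1..i+k})+O(1),
\end{equation}
where the constant depends only on $k$, $M$ and the weight given to $q$.

{\em Step 2: the upper bound.}
Fix $\mu\in\St$, a stationary $\lambda$ and $\epsilon>0$. Let $h(u)$ be the entropy of $\mu(\cdot|u)$. By (\ref{eq:right}) and~(\ref{eq:left}),
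\begin{equation}\label{eq:sub}
h(v)\le h(u'vu'')\le h(u')+h(v)+h(u'').
\end{equation}
Therefore $\E_\lambda h(a_{1..k})/k$ converges to its infimum $\bar h$. For $q\in Q_k$ and $u\in\A^k$ let
$$
c(u):=-\sum_{x\in\X^k}\mu(x|u)\log q(x|u),\quad\text{so that}\quad h(u)\le c(u)\le kM+1.
$$
By Step~1 and bounded convergence, some $q\in Q_k$ has $\E_\lambda c\le\E_\lambda h(a_{1..k})+1$. We can thus fix $k\ge1/\epsilon$ and $q\in Q_k$ with
\begin{equation}\label{eq:q}
\E_\lambda c(a_{1..k})/k\le\bar h+\epsilon^2/2.
\end{equation}
For any word $u$ define
$$
C(u):=\frac1k\sum_{i=0}^{|u|-k}c(u_{i+1..i+k}),\qquad\Delta(u):=C(u)-h(u).
$$
Cutting $u$ into blocks and averaging (\ref{eq:sub}) over the phases gives $\Delta(u)\ge-2kM$. Since $C$ is superadditive and $h$ is subadditive, it follows that $\Delta(v)\le\Delta(u)+4kM$ for every subword $v$ of $u$.

Let $G_n$ be the language of the words all of whose subwords $v$ satisfy $\Delta(v)\le\epsilon n$. From (\ref{eq:q}) we have $\E_\lambda\Delta(a_{1..n})\le\epsilon^2n/2$. Markov's inequality for $\Delta+4kM$ then gives $\lambda(a_{1..n}\notin G_n)\le\epsilon$ for large $n$.

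Let $u\in\A^n$, and let $v$ be its longest subword in $G_n$. At most $n-|v|$ windows of length $k$ in $u$ are not inside $v$, and $h(u)\ge h(v)$. Hence
$$
\Delta(u)\le\Delta(v)+(n-|v|)(M+1/k)\le2\epsilon n+M(n-R_{G_n}(u)).
$$
By (\ref{eq:block}), $d_n^\alpha(\mu,\nu)\le\E_\alpha\Delta(a_{1..n})+O(1)$, so that
$$
L^\alpha(\mu,\nu)\le2\epsilon+M\limsup_{n\to\infty} s_n(\lambda,\epsilon).
$$
Letting $\epsilon\downarrow0$ and minimizing over $\lambda$, we obtain $L^\alpha(\mu,\nu)\le M\sigma(\alpha)$.

{\em Step 3: long-run frequencies.}
It remains to show that $V(\alpha)\ge M\sigma_0$ for every $\sigma_0<\sigma(\alpha)$. The sets
$$
T(\lambda,\epsilon):=\{n:s_n(\lambda,\epsilon)>\sigma_0\}
$$
are infinite, and by (\ref{eq:mono}) the intersection of any two contains a third. So they all belong to some free ultrafilter $\U$ on $\N$. For Borel $B\subset\A^m$ put
\begin{equation}\label{eq:kappa}
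\kappa_m(B):=\lim_{n\to\U}\bar\alpha_n(B).
\end{equation}
This is a finitely additive probability. Deleting either the first or the last letter maps $\kappa_{m+1}$ to $\kappa_m$.

If $\A$ is finite, the $\kappa_m$ are the marginals of a stationary measure, which we call $\lambda^*$. In general we use the Yosida--Hewitt decomposition \cite{Yosida:52}, $\kappa_m=\kappa_m^c+\kappa_m^s$. Here $\kappa^c_m$ is the largest countably additive measure below $\kappa_m$. The remainder has the following property: for every finite measure $\beta$ there are sets $Z$ with both $\beta(Z)$ and $\kappa_m^s(\A^m\setminus Z)$ arbitrarily small.

By maximality, both marginals of $\kappa^c_{m+1}$ on $\A^m$ are at most $\kappa^c_m$. Hence the marginal of $\kappa^c_{m+2i}$ on the middle $m$ letters decreases, as $i\to\infty$, to a measure $\lambda^\circ_m$. Deleting $i$ letters at one end and $i+1$ at the other gives the same limit, by monotonicity. So the $\lambda_m^\circ$ are the marginals of a stationary measure $\lambda^\circ$ of total mass at most~1. The measures $\eta_m:=\kappa_m^c-\lambda_m^\circ$ are non-negative, their total masses tend to 0, and both marginals of $\eta_{m+1}$ are at most $\eta_m$.

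Let $\lambda^*$ be a stationary probability measure such that $\lambda^*\ge\lambda^\circ/2$ and each $\kappa_m^c$ is absolutely continuous with respect to the marginal $\lambda^*_m$. For the second property, it suffices to mix in, for each non-zero $\kappa_m^c$, the process of independent blocks with law proportional to $\kappa_m^c$ and a random phase.

{\em Step 4: rare words.}
We claim that for each $\delta>0$ there is $\epsilon>0$ with the following property. For every $n$ and every language $G$ with $\lambda^*(a_{1..n}\notin G)\le\epsilon$, there is a Borel set $W$ of words of length at most $n$ such that
\begin{itemize}
\item[(W1)] with $\alpha$-probability at least $1-\delta$, every subword of $a_{1..n}$ that is not in $G$ is in $W$;
\item[(W2)] the set $E$ of words of length $n$ with a suffix in $W$ has $\kappa_n(E)\le4\delta$.
\end{itemize}
For finite $\A$, take $\epsilon=\delta$ and all words of length at most $n$ outside $G$.

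In general, choose $m$ with $\eta_m(\A^m)\le\delta$. Then choose $\epsilon\le\delta/2$ so that, for $l\le m$, $\lambda^*_l(B)\le\epsilon$ implies $\kappa_l^c(B)\le\delta/m$. For each $l\le n$ choose $Z_l\subset\A^l$ such that $\kappa_l^s(\A^l\setminus Z_l)\le\delta/n$, and such that $a_{1..n}$ has a subword in $Z_l$ with $\alpha$-probability at most $\delta/n$. Let $W$ consist of the words of length at most $n$ that are not in $G$ and have no subword in any $Z_l$. Then (W1) holds.

Put $F_l:=\{u\in\A^l:u\notin G,\ u_{2..l}\in G\}$. A word of $E$ has its shortest suffix outside $G$ in $F_l\setminus Z_l$ for some $l$. Therefore
$$
\kappa_n(E)\le\sum_{l\le n}\kappa_l(F_l\setminus Z_l)\le\delta+\sum_{l\le n}\kappa_l^c(F_l).
$$
We have $\sum_{l\le n}\lambda_l^*(F_l)=\lambda^*(a_{1..n}\notin G)\le\epsilon$. So the terms with $l\le m$ contribute at most $\delta$. In the other terms write $\kappa_l^c=\lambda_l^\circ+\eta_l$. The parts $\lambda_l^\circ(F_l)$ sum to at most $2\epsilon\le\delta$. Finally,
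$$
\eta_l(F_l)+\eta_l(G\cap\A^l)\le\eta_{l-1}(G\cap\A^{l-1}),
$$
and by telescoping the parts $\eta_l(F_l)$, $l>m$, sum to at most $\eta_m(\A^m)\le\delta$. This proves~(W2).

{\em Step 5: the environments.}
Fix $\delta>0$, let $\epsilon_j$ correspond to $\delta2^{-j}$ in Step~4, and put $n_0:=1$. We choose $n_j$, $G_j$, $W_j$ and $E_j$ inductively. Since $\sum_{i<j}\kappa_{n_i}(E_i)<4\delta$ and $T(\lambda^*,\epsilon_j)\in\U$, there is $n_j\in T(\lambda^*,\epsilon_j)$ with
\begin{equation}\label{eq:nj}
n_j>jn_{j-1},\qquad\sum_{i<j}\bar\alpha_{n_j}(E_i)\le4\delta.
\end{equation}
Take a language $G_j$ with $\lambda^*(a_{1..n_j}\notin G_j)\le\epsilon_j$ and $r_{n_j}(G_j)>\sigma_0$, and let $W_j,E_j$ be given by Step~4. Remove from $W_j$ the words of length at most $n_{j-1}$. The sets $W_j$ are now disjoint.

Given the inputs, link the time steps as follows, for $t=1,2,\dots$ in turn. The {\em parent} of $t$ is the largest $s<t$ that is not yet a parent and satisfies $a_{s..t}\in\cup_jW_j$. If $a_{s..t}\in W_j$, we say that $t$ has {\em level} $j$. If there is no such $s$, then $t$ is a {\em root}.

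Identify $\X$ with a cyclic group, and let $\theta_j:\Z/n_j\Z\to\X$. The environment $\mu_\theta$ draws independent uniform phases $\phi_j\in\Z/n_j\Z$. At a root it emits a fresh uniform response. At a step $t$ of level $j$ with parent $s$ it emits
\begin{equation}\label{eq:link}
x_t:=x_s+\theta_j(t+\phi_j).
\end{equation}
Condition (\ref{eq:right}) is clear. To verify (\ref{eq:left}), note that step 1 is always the last candidate for being a parent. By induction on $t$, deleting it does not change the links among the steps $2,\dots,n$. Moreover, step 1 is the parent of at most one step $t$. The response $x_1$ is used only to form this $x_t$, which is therefore uniform and independent of the phases and of the responses at the other roots. So $x_{2..n}$ is generated from $a_{2..n}$ by the same rule, with each $\phi_j$ increased by~1. The phases are uniform, and hence $\mu_\theta\in\St$.

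{\em Step 6: the lower bound.}
Let $n=n_j$. The links divide $\{1,\dots,n\}$ into increasing chains, one for each root. Let $K$ be the number of roots and $t$ the last root. Just before step $t$ there are $K-1$ chains, and the last element $s$ of each is not yet a parent. As $t$ is a root, $a_{s..t}\notin W_j$ for each of these $s$. If $K\ge2$, the smallest of them gives a word $a_{s..t}$ of length at least $K$. On the event in (W1), this word either belongs to $G_j$ or has length at most $n_{j-1}$. Thus, with probability at least $1-\delta$,
$$
K\le R_{G_j}(a_{1..n})+n_{j-1}.
$$
No step up to $n$ has level above $j$. If a step $t>n_{j-1}$ has level $i<j$, then $a_{t-n_i+1..t}\in E_i$. By (\ref{eq:nj}), the expected number of steps up to $n$ with level below $j$ is at most $n_{j-1}+4\delta n$. So the number $N_j$ of steps up to $n$ with level $j$ satisfies
$$
\E N_j/n_j\ge r_{n_j}(G_j)-5\delta-2/j\ge\sigma_0-5\delta-2/j.
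$$
By (\ref{eq:link}), the data together with $J_j:=\phi_j$ reveal $\theta_j$ at $N_j$ distinct arguments. Lemma~\ref{l:key} gives $V(\alpha)\ge M(\sigma_0-5\delta)$, and the formula follows.

Finally, let $\A$ be finite and $\bar\alpha_n\to\lambda$. For $\sigma_0<\sigma(\alpha,\lambda)$, take $\U$ containing the sets $T(\lambda,\epsilon)$ for this $\lambda$ and all $\epsilon$. Then $\lambda^*=\lambda$, so Steps 4--6 apply unchanged and give $V(\alpha)\ge M\sigma(\alpha,\lambda)$. Hence $\sigma(\alpha)=\sigma(\alpha,\lambda)$.
\end{proof}

\begin{theorem}\label{th:zero}
For an input process $\alpha$ the following are equivalent.
\begin{itemize}
\item[(i)] Some predictor predicts every $\mu\in\St$ under $\alpha$.
\item[(ii)] The predictor $\nu$ of Theorem~\ref{th:value} predicts every $\mu\in\St$ under $\alpha$.
\item[(iii)] The process $\alpha$ is contiguously stationary.
\item[(iv)] For every sequence of pairwise disjoint events $B_n\in\F_n$ in $\A^\infty$, we have $\bar\alpha_n(B_n)\to0$.
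\end{itemize}
\end{theorem}

Condition (iv) places the criterion between two known ones. Restricted to events in $\F_1$, it is a version in expectation of the continuity condition on frequencies in \cite{Hanneke:21}. An AMS process satisfies it for arbitrary disjoint Borel events, since a setwise convergent sequence of measures is uniformly countably additive.

The criterion is strictly weaker than being AMS. Take the Fibonacci word, or any aperiodic linearly recurrent sequence. The gaps between occurrences of a subword of length $n$ lie between two constant multiples of $n$ \cite{Durand:99}. Hence $\bar\alpha_n$ is at most a constant times the limiting measure on $\F_n$, and (iii) holds. The process is not AMS, because $\bar\alpha_n$ gives mass 1 to a fixed countable orbit and vanishing mass to each of its points.

The equivalence of (iii) and (iv) is an analogue, for a filtration, of the existence of a control measure \cite{Bartle:55}.

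\begin{proof}
By Theorem~\ref{th:value}, each of (i) and (ii) is equivalent to $\sigma(\alpha)=0$.

{\em Step 1: (iii) implies $\sigma(\alpha)=0$.}
Let $\delta\in(0,1)$, and take $\epsilon$ from (\ref{eq:cont}) for $\delta^2$. Let $n$ be large and $\lambda(a_{1..n}\notin G)\le\epsilon$. Then $\bar\alpha_n(a_{1..n}\notin G)\le\delta^2$, so some $t\le\delta n$ has $\alpha(a_{t+1..t+n}\notin G)\le\delta$. Thus $a_{t+1..n}\in G$ with probability at least $1-\delta$, and $r_n(G)\le2\delta$.

{\em Step 2: $\sigma(\alpha)=0$ implies (iii).}
Take $\lambda$ with $\sigma(\alpha,\lambda)=0$, and let $B\in\F_n$ have $\lambda(B)\le\epsilon^2$. Let $G$ be the language of words with at most $\epsilon n$ windows of length $n$ in $B$. By Markov's inequality, $\lambda(a_{1..2n}\notin G)\le2\epsilon$. Any word $u$ of length $2n$ has at most $\epsilon n+2n-R_G(u)$ such windows. Therefore
$\bar\alpha_n(B)\le\epsilon+2s_{2n}(\lambda,2\epsilon)$, which gives~(\ref{eq:cont}).

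{\em Step 3: (iii) is equivalent to (iv).}
Disjoint events have $\lambda(B_n)\to0$, so (iii) implies (iv). Suppose that (iii) fails. Then there is a $\delta>0$ for which (\ref{eq:cont}) fails for all stationary $\lambda$ and all $\epsilon$; otherwise a mixture of measures that work for $\delta=1/2,1/3,\dots$ would satisfy (iii). So the sets
$$
T'(\lambda,\epsilon):=\{n:\ \lambda(B)\le\epsilon\text{ and }\bar\alpha_n(B)>\delta\text{ for some }B\in\F_n\}
$$
are infinite. As before, they belong to one free ultrafilter. Define $\kappa_m$ by~(\ref{eq:kappa}).

Suppose first that all $\kappa_m$ are countably additive, and so define a stationary measure $\kappa$. We can choose inductively increasing $n_j\in T'(\kappa,\delta2^{-j-1})$, with corresponding sets $B^j\in\F_{n_j}$, so that $\bar\alpha_{n_j}(\cup_{i<j}B^i)\le\delta/2$. The disjoint events $B^j\setminus\cup_{i<j}B^i$ have $\bar\alpha_{n_j}$-probability above $\delta/2$, so (iv) fails.

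Otherwise, for some $m$ and $\delta'>0$ there are sets $Z_i\downarrow\emptyset$ in $\F_m$ with $\kappa_m(Z_i)>\delta'$. Starting from $i_1=1$, choose increasing $n_j\ge m$ with $\bar\alpha_{n_j}(Z_{i_j})>\delta'$, and then $i_{j+1}$ with $\bar\alpha_{n_j}(Z_{i_{j+1}})<\delta'/2$. The events $Z_{i_j}\setminus Z_{i_{j+1}}$ show that (iv) fails again.
\end{proof}

We now return to prediction without inputs. There is no largest predictable class of processes, because one more measure can always be added to a predictable class. This changes if the class is required to survive stationary processing. For a finite alphabet $\Zc$, let $\nu_\Zc$ be the predictor of Theorem~\ref{th:value} for a single input letter and responses in $\Zc$. It is a stationary measure that predicts all stationary measures.

\begin{theorem}\label{th:largest}
Let $\alpha$ be a process on a finite alphabet $\Zc$. If $\alpha$ is contiguously stationary, then $\nu_\Zc$ predicts $\alpha$, and $\alpha\otimes\mu$ is contiguously stationary for every stationary environment $\mu$ with inputs in $\Zc$. If it is not, then the class $\{\alpha\otimes\mu:\mu\in\St\}$ has no predictor.

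Consequently, among the families of finite-valued processes that are closed under $\alpha\mapsto\alpha\otimes\mu$ and have a predictor for each alphabet, the contiguously stationary processes form the largest one.
\end{theorem}
\begin{proof}
The negative statement follows from Theorem~\ref{th:zero}. Let $\alpha$ be contiguously stationary with respect to $\lambda$.

{\em Step 1: closure.}
By (\ref{eq:left}), the measure $\lambda\otimes\mu$ is stationary, and a random window of $\alpha\otimes\mu$ has law $\bar\alpha_n\otimes\mu$. Suppose that $(\lambda\otimes\mu)(B_n)\to0$ for events $B_n$ that depend on $n$ steps. The conditional probability of $B_n$ given the inputs then tends to 0 in $\lambda$-probability. By contiguity it does so in $\bar\alpha_n$-probability, and so $(\bar\alpha_n\otimes\mu)(B_n)\to0$.

{\em Step 2: prediction.}
In this step $M=\log|\Zc|$. Fix $\delta\in(0,1)$, and take $\epsilon\le\delta$ such that (\ref{eq:cont}) holds with $2\epsilon$ and $\delta^2$. Let $Q$ be the law of $u:=z_{\tau+1..\tau+n}$, where $z$ has law $\alpha$ and $\tau$ is independent and uniform on $\{0,\dots,\lfloor\delta n\rfloor\}$. Then $Q\le\bar\alpha_n/\delta$ on $\F_n$.

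Choose $k$ and $q$ as in (\ref{eq:q}), with $\lambda$ in the role of the environment, and put
$$
D(u):=-\frac1k\sum_{i=0}^{n-k}\log q(u_{i+1..i+k})\le(M+1)n.
$$
The variable $D(u)+\log\lambda(u)$ has $\lambda$-expectation at most $\epsilon^2n/2$. By (\ref{eq:block}) it is at least $\log(\lambda(u)/\nu_\Zc(u))-O(1)$, so its negative part has bounded expectation. Hence, for large $n$, it exceeds $\epsilon n$ on a set of $\lambda$-probability at most $\epsilon$. Also, the set where $Q(u)>e^{\epsilon n}\lambda(u)$ has $\lambda$-probability at most $e^{-\epsilon n}$.

For large $n$, the union of these two sets has $Q$-probability at most $\delta$. Outside it, $D(u)\le-\log Q(u)+2\epsilon n$. Therefore
$$
\E_QD\le H(Q)+\delta(M+3)n.
$$
Moreover, $H(Q)\le H(z_{1..n})+\delta Mn+\log n$ and $D(z_{1..n})\le D(u)+\delta(M+1)n$. Using (\ref{eq:block}) again, the divergence between $\alpha$ and $\nu_\Zc$ on $n$ steps is at most
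$$
\E_\alpha D(z_{1..n})-H(z_{1..n})+O(1)\le\delta(3M+4)n+O(\log n).
$$
Since $\delta$ is arbitrary, $\nu_\Zc$ predicts $\alpha$.
\end{proof}

Next we allow feedback. Let $\A$ be finite, and write $z_t:=(a_t,x_t)$. A policy that reacts to responses in $\X$ can also be run in an environment with responses $(x_t,y_t)\in\X\times\Y$, by ignoring $y_t$. Call the policy {\em safe} if, for every finite $\Y$, some predictor predicts under it all stationary environments with responses in $\X\times\Y$.

A {\em positive policy of memory $m\ge1$} is one that, for $t>m$, uses a fixed rule $\pi(a_t|z_{t-m..t-1})>0$. In the pure noise environment it makes $z_t$ a Markov chain of order $m$ with positive transition probabilities. Call the policy {\em reversible} if, under the stationary law $\lambda$ of this chain, $\lambda(z_{1..m+1})$ does not depend on $x_1$. In words, the noise is still noise when the interaction is read backwards, with each input read before its response.

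\begin{theorem}\label{th:feedback}
Let $\A$ and $\X$ be finite.
\begin{itemize}
\item[(a)] A policy $\pi$ is safe if and only if $\pi\otimes\mu$ is contiguously stationary for every finite $\Y$ and every stationary $\mu$ with responses in $\X\times\Y$. For each $\Y$, one predictor serves all safe policies.
\item[(b)] A positive policy of finite memory is safe if and only if it is reversible. If it is not reversible, the minimax error for responses in $\X\times\Y$ is at least $\log|\Y|$.
\end{itemize}
\end{theorem}

For $m=1$, reversibility means that $\pi(a_t|a_{t-1},x_{t-1})$ does not depend on $x_{t-1}$. So any reaction by such a policy, however weak, makes it unsafe. With longer memory there are safe policies that do react. An example on binary alphabets is $a_t=a_{t-2}+x_{t-1}+e_t$ modulo 2, where $e_t$ are i.i.d.\ non-degenerate bits.

The idea of the proof of (b) is as follows. If a policy is not reversible, a gambler who reads the interaction backwards can win by betting on the noise. The environment activates a key with probability proportional to this gambler's capital. The bets are fair, which makes the environment stationary. Under fixed inputs the keys are rarely active, while under the policy ever higher keys are activated.

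\begin{proof}
\noindent{\em Step 1: part (a).}
If all the processes $\pi\otimes\mu$ are contiguously stationary, then $\nu_{\A\times\X\times\Y}$ predicts them by Theorem~\ref{th:largest}. Suppose that some $\alpha:=\pi\otimes\mu$ is not. For a stationary $\mu'$ with inputs in $\A\times\X\times\Y$ and binary responses $y'$, the product $\mu(x,y|a)\mu'(y'|a,x,y)$ satisfies (\ref{eq:right}) and~(\ref{eq:left}). Under $\pi$ it generates $\alpha\otimes\mu'$. By Theorem~\ref{th:largest} these processes have no common predictor, so $\pi$ is not safe.

{\em Step 2: reversible policies are safe.}
Put $f(z_{1..n}):=|\X|^n\lambda(z_{1..n})$. This function does not depend on $x_n$. By reversibility and the Markov property, it does not depend on $x_1$ either. Hence
$$
\sum_{a_n}f(z_{1..n})=f(z_{1..n-1}),\qquad\sum_{a_1}f(z_{1..n})=f(z_{2..n}).
$$
For a stationary $\mu$, the products $f(z_{1..n})\mu(x_{1..n},y_{1..n}|a_{1..n})$ are thus consistent at both ends, and define a stationary measure $\Lambda$. For $n\ge m$ we have
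$$
f(z_{1..n})=f(z_{1..m})\prod_{t=m+1}^n\pi(a_t|z_{t-m..t-1}).
$$
So $\pi\otimes\mu\le\Lambda/\min f(z_{1..m})$. The same bound holds for all shifts of $\pi\otimes\mu$, which is therefore contiguously stationary.

{\em Step 3: environments for a non-reversible policy.}
Let
$$
g(z_{1..m+1}):=|\X|\,\lambda(x_1|a_1,z_{2..m+1}),\quad g_k:=1+\frac{g-1}k,\quad b_k:=1+\frac{|\X|}k.
$$
Then $0<g_k\le\min(|\X|,b_k)$, and the average of $g_k$ over $x_1\in\X$ is 1. Non-reversibility gives $\E_\lambda\log g>0$, and by concavity $\E_\lambda\log g_k>0$. Put $n_0:=1$, $K_k:=2^k|\X|^{n_{k-1}}$ and $n_k:=kl_k$, where the integers $l_k>n_{k-1}$ will be chosen in Step~4. Let $\theta_k:\Z/n_k\Z\to\Y$.

In $\mu_\theta$ the responses $x_t$ are pure noise. The environment independently gives each time step a hidden label, equal to $k$ with probability $2^{-k}$, and draws uniform phases $\phi_k\in\Z/n_k\Z$. A {\em $k$-block} is an interval $(s,s+l_k]$ with $s\in\Z$ and $s+\phi_k$ divisible by $l_k$. Its capital $S$ is computed as follows. Start from $S=1$ and go through
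$$
i=s-m,\ s-m-1,\ \dots,\ \max(1,s-l_k+1),
$$
a range which may be empty. Whenever $i$ has label $k$, multiply $S$ by $g_k(z_{i..i+m})$. Stop as soon as $S\ge K_k$. Given $z$, the labels and the phases, the blocks are {\em active} independently, with probabilities $S/(b_kK_k)\le1$.

Set $y_t:=\theta_k(t+\phi_k)$, where $k$ is the largest index for which the $k$-block containing $t$ is active. If there is none, $y_t$ is a fixed letter. Only finitely many of these blocks are active, almost surely, since their capitals are at most $|\X|^t$.

The response $y_t$ uses only $z_{1..t-1}$, which gives (\ref{eq:right}). For (\ref{eq:left}), fix the labels and the phases. The pair $z_1$ enters at most one capital, through the factor $g_k(z_{1..m+1})$. That factor comes last, so whether it is used does not depend on $z_1$. The law of $y_{2..n}$ is thus affine in this factor, with coefficients that do not depend on $z_1$. Averaging over $x_1$ replaces the factor by 1. What remains is the same construction started at step 2, with shifted labels and phases. Hence $\mu_\theta$ is stationary.

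{\em Step 4: the keys are revealed.}
Under $\pi$, the sequence $z$ is independent of the labels and phases, and its law is at most a constant times $\lambda$. Consider a $k$-block with $s\ge l_k$. By the ergodic theorem, the logarithm of the product of all its factors, without stopping, divided by $l_k$, tends in probability to $2^{-k}\E_\lambda\log g_k>0$ as $l_k\to\infty$. The bound by $\lambda$ makes this uniform in $s$. Choose $l_k$ so large that $S\ge K_k$ with probability at least $1-1/k$. Then each $t>2l_k$ lies in an active $k$-block with probability at least $(1-1/k)/b_k$.

For $j>k$, at most two $j$-blocks meet $\{1,\dots,n_k\}$, and each is active with probability at most $|\X|^{n_k}/K_j\le2^{-j}$. So, with probability at least $1-2^{1-k}$, none of these blocks is active. Let $J_k$ record whether this happens, the phase $\phi_k$, and which of the at most $k+1$ $k$-blocks meeting $\{1,\dots,n_k\}$ are active. Then $H(J_k)\le\log n_k+k+2=o(n_k)$. Given $J_k$, the data reveal $\theta_k$ at $N_k$ arguments, where
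$$
\E N_k/n_k\ge(1-2/k)(1-1/k)/b_k-2^{1-k}\to1.
$$
Lemma~\ref{l:key} completes the proof.
\end{proof}

The environments built so far examine the agent's past actions. The last theorem shows that a fixed landscape can have the same effect. Let $\Gamma$ be an infinite group with a finite symmetric generating set $\A$. A random field $\xi\in\X^\Gamma$ whose law is invariant under left translations defines a stationary environment, by $x_t:=\xi(a_1\cdots a_t)$. The agent walks on the Cayley graph and sees the field where it stands. Recall that $\Gamma$ is {\em virtually cyclic} if it has a cyclic subgroup of finite index.

\begin{theorem}\label{th:groups}
If $\Gamma$ is virtually cyclic, then for every finite $\X$ there is a predictor that predicts all invariant fields under all policies. Otherwise, let $\Y$ be any finite set and $\X=\A\times\Y$. Under the policy whose next input is the first component of the last response, the minimax error over invariant fields is at least $\log|\Y|$.
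\end{theorem}
\begin{proof}
\noindent{\em Step 1: virtually cyclic groups.}
Write the elements of $\Gamma$ uniquely as $b^jv_i$, with $j\in\Z$ and $1\le i\le d$. The field is then a stationary sequence $\zeta_j:=(\xi(b^jv_i))_{i\le d}$ over $\X^d$. Each move changes $j$ by a bounded amount, so for some constant $K$ the first $n$ steps involve only $\zeta_{-Kn..Kn}$. The two-sided extension of the stationary measure $\nu_{\X^d}$ defines a random field, and hence a predictor $\rho$. By the data processing inequality, $d_n^\pi(\mu,\rho)$ is at most the divergence between $\zeta$ and $\nu_{\X^d}$ on $2Kn+1$ steps. This is $o(n)$.

{\em Step 2: other groups.}
We use the following theorem of \cite{BLPS:01}. On a Cayley graph of an infinite group that is not virtually cyclic, the wired uniform spanning forest is invariant, and almost surely each of its trees has exactly one end. Each vertex $v$ then has a neighbour $p(v)$ in the direction of the end, and finitely many descendants. Let $\operatorname{ht}(v)$ be the largest $i\ge0$ such that $v=p^i(v')$ for some $v'$.

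Let the first component of $\xi(v)$ be $v^{-1}p(v)$. After an arbitrary first move to $v_1$, the agent visits $v_{t+1}=p(v_t)$. The heights increase strictly along this path, and $\operatorname{ht}(v_t)\ge t-1$. Put $h_0:=0$ and $n_k:=k(h_{k-1}+1)$, and choose $h_k>h_{k-1}$ so that the event $\operatorname{ht}(v_{n_k})<h_k$ has probability at least $1-1/k$.

If $h_{k-1}\le\operatorname{ht}(v)<h_k$, let $e(v)$ be the least $i$ with $\operatorname{ht}(p^i(v))\ge h_k$, and let the second component of $\xi(v)$ be $\theta_k(e(v)\bmod n_k)$. For every $\theta$ this field is invariant. On the event above, the agent reads $\theta_k$ at the argument $e(v_{n_k})+n_k-t$ at each step $t$ with $h_{k-1}<t\le n_k$. Let $J_k$ be $e(v_{n_k})\bmod n_k$ on this event, and a dummy value outside it. Lemma~\ref{l:key}, whose proof uses only the environments $\mu_\theta$, applies with $\E N_k/n_k\ge(1-1/k)^2$.
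\end{proof}

\section{Discussion}
For inputs that do not react to the responses, we have found when stationary environments can be predicted, what the minimax error is, and one predictor that attains it. The predictor has the form singled out in \cite{Ryabko:09}, a mixture of countably many members of the class. Here the same mixture is optimal for all inputs, with any weights. Predictability is governed by how long the agent's behaviour goes uninterrupted, and a vanishing frequency of interruptions is not enough.

Our notion of stationarity does not let earlier inputs affect the law of a window of responses. All the lower bounds hold, of course, for larger classes. The value in Theorem~\ref{th:value} is also unchanged if that law may depend on $m$ preceding inputs, with $m$ finite but unknown and with fixed inputs before time~1. To see this, regard $a_{t-m..t}$ as one input letter, and let the responses be independent across any place where consecutive letters fail to overlap. This gives a stationary environment. The recoding does not increase $\sigma$, since a language of recoded words pulls back to a language over $\A$, with lengths changed by at most $m$. It remains to mix the predictors over $m$. We do not treat environments in which an input can affect the law of arbitrarily distant windows.

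Several questions remain open. For policies with feedback we have criteria, but no formula for the minimax error. These criteria also allow extra outputs, and we do not know the answer for a fixed response alphabet. For walks in random fields, one would like to describe the individual paths along which all invariant fields are predictable. Finally, it would be interesting to find the analogue of Theorem~\ref{th:zero} for prediction with probability~1.

\end{document}
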